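# Exact Information Loss of Decomposition-Based Estimation for Kronecker-Structured Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy Kronecker-structured measurement is often reduced to one short vector per dimension before any parameter is estimated. We ask how much this reduction can cost the estimator that follows it, in the worst case over priors and bounded loss functions. For Gaussian noise and growing dimensions, we compute this cost, Le Cam's deficiency, up to a vanishing error. Consider $I$ dimensions of size $M$ and normalized signal energy $\lambda^2$. The least-squares decomposition is asymptotically lossless exactly when $\lambda^2\gg M^2$, for every $I$, and no rotation-equivariant decomposition does better. For $I\ge3$, the truncated higher-order singular value decomposition (HOSVD) needs $\lambda^2\gg M^{I-1/2}$, although it is consistent for $\lambda^2\gg M^{I/2}$. The cheaper recursive SVD attains the same loss as HOSVD with $\sqrt I$ times less energy. Two power sweeps after HOSVD attain the optimal loss. The formulas extend to factors that lie in known subspaces.

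## I. Introduction

Array processing and channel estimation often produce measurements of the form

$$\bar y=y_1\otimes\cdots\otimes y_I+\bar n,\tag{1}$$

where $y_i$ has length $M_i$ and carries the unknown parameters of the $i$th dimension. In an uplink aided by an intelligent reflecting surface (IRS), for example, $I=3$ and the parameters are angles and path gains.

He and Joseph [1] estimate these parameters in two steps. They first replace $\bar y$ by a Kronecker product $\hat y_1\otimes\cdots\otimes\hat y_I$, computed by truncated HOSVD or by recursive SVD. They then apply sparse Bayesian learning to each $\hat y_i$. The first step reduces $\bar M=\prod_iM_i$ numbers to $\sum_iM_i$, and they prove that it is accurate and removes most of the noise. However, the discarded residual is not independent of the signal. This raises the question studied here: *how much better can an estimator do if it sees the whole measurement?* Existing results leave this open for two reasons.

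First, they measure the accuracy of the factors. Error rates are given in [1], [2], sharp thresholds and overlaps for unfolding methods in [3]–[5], and limit laws after power iterations in [6]. Sequential truncation is known to help in terms of overlap and approximation error [4], [7], [8]. None of these criteria controls every later use of the factors. We find a wide range in which HOSVD has asymptotically optimal error, yet its information loss is maximal.

Second, comparisons with the full data have addressed other questions. Spectral methods have been compared with optimal ones for particular priors near the detection threshold [9]. Reductions between spiked models [10] transform one complete data set into another. To our knowledge, the deficiency of a tensor decomposition has not been computed.

Our contributions are as follows.

- *Exact loss:* Theorem 1 expresses the deficiency of an equivariant decomposition through one excess-error parameter per dimension.
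- *Fundamental limit:* Theorem 2 gives an attainable lower bound for all equivariant decompositions.
- *Comparison of algorithms:* Theorem 3 and Corollary 1 evaluate the loss of both algorithms in [1]. They reverse, asymptotically, the ranking suggested there, and they identify an inexpensive optimal alternative.
- *Extension:* Proposition 1 shows what to retain at lower energies, where every equivariant decomposition loses information.

The table lists the results for unrestricted factors of common size $M$ and $\lambda^2\gg M^{I/2}$.

| Decomposition | Loss, up to $o(1)$ | Vanishes exactly when |
|---|---|---|
| Truncated HOSVD, $I\ge3$ | $\operatorname{erf}\big(\sqrt I\,M^{I-1/2}/(4\lambda^2)\big)$ | $\lambda^2\gg M^{I-1/2}$ |
| Recursive SVD, $I\ge3$ | $\operatorname{erf}\big(M^{I-1/2}/(4\lambda^2)\big)$ | $\lambda^2\gg M^{I-1/2}$ |
| Least squares, or HOSVD and two sweeps | $\operatorname{erf}\big(\sqrt{I(I-1)/2}\,M/(4\lambda)\big)$ | $\lambda^2\gg M^2$ |

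The analysis builds on three known ideas: the comparison of Gaussian shift experiments by convolution [12], the link between curvature and information loss [13], and the use of a log-Sobolev inequality to justify a Laplace approximation [14].

*Notation:* The symbol $\circ$ is the outer product. We write $\mathcal Y(x_1,\dots,x_I)$ for the multilinear form of a tensor, and $\mathcal Y(\cdot,x_{-i})$ for its contraction in all modes except $i$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices and tensors. The projections onto a subspace $V$ and orthogonal to a vector $x$ are $P_V$ and $P_x^\perp$. The positive part of a symmetric matrix $X$ is $X_+$, and $\mathbf I$ is the identity. TV is total variation distance, with values in $[0,1]$, and "whp" means with probability tending to one.

## II. Decomposition of Kronecker-Structured Measurements

### A. Signal Model

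As in the analysis of [1], signals are real and the noise is white and Gaussian. After normalizing the noise, (1) becomes

$$\mathcal Y=\lambda\,\mathcal U+\mathcal Z,\qquad \mathcal U=u_1\circ\cdots\circ u_I,\tag{2}$$

where the $u_i$ are unit vectors and $\mathcal Z$ has independent standard Gaussian entries. The amplitude $\lambda$ is known, and $\mathrm{SNR}=\lambda^2/\bar M$.

Each $u_i$ lies in a known subspace $V_i\subseteq\mathbb R^{M_i}$ of dimension $K_i$. The choice $K_i=M_i$ imposes no restriction. Throughout, $I\ge2$ is fixed and

$$M_i\asymp M,\qquad K_i\asymp K\to\infty,\qquad \lambda^2\gg M.$$

We put $n_i=K_i-1$.

### B. Decomposition Algorithms

A *decomposition* maps $\mathcal Y$ to unit vectors $h_1,\dots,h_I$, defined up to sign, and returns

$$\hat{\mathcal Y}=\mathcal Y(h_1,\dots,h_I)\,h_1\circ\cdots\circ h_I.$$

It is *equivariant* if applying an orthogonal matrix to mode $i$ applies the same matrix to $h_i$ and leaves the other factors unchanged. Some such restriction is needed, since an arbitrary map could encode all of $\mathcal Y$ in the digits of its output. We consider four equivariant decompositions.

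1. *Truncated HOSVD:* $h_i$ is the leading left singular vector of the mode-$i$ matricization $Y_{(i)}$.
2. *Recursive SVD:* $h_i$ is the leading left singular vector of $\mathcal Y(h_1,\dots,h_{i-1},\cdot,\dots,\cdot)$, matricized along mode $i$. This is the low-complexity method of [1].
3. *Least squares:* $\hat{\mathcal Y}$ is the best rank-one approximation of $\mathcal Y$.
4. *Refined HOSVD:* HOSVD is followed by two *sweeps*, as in [6]. A sweep simultaneously replaces each $h_i$ by the normalization of $\mathcal Y(\cdot,h_{-i})$.

### C. Information Loss

The *information loss* of a decomposition is its deficiency [11],

$$\delta=\inf\ \sup_{\mathcal U}\ \mathrm{TV}\big(\operatorname{law}(\mathcal Y'),\operatorname{law}(\mathcal Y)\big).\tag{3}$$

The infimum is over all randomized maps, or kernels, that produce a tensor $\mathcal Y'$ from $\hat{\mathcal Y}$.

By Le Cam's randomization criterion, $\delta$ has the following meaning. For every loss function with values in $[0,1]$ and every procedure based on $\mathcal Y$, some procedure based on $\hat{\mathcal Y}$ has risk larger by at most $\delta$. No smaller number has this property.

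Restricting the set of signals cannot increase $\delta$. Therefore, the value for $K_i=M_i$ is an upper bound for every dictionary, on or off the grid. The value for $K_i=S_i$ is a lower bound for any model that allows arbitrary weights on $S_i$ linearly independent atoms.

## III. Theoretical Analysis and Extensions

### A. Exact Information Loss

We compare $h_i$ with the matched filter of an oracle that knows the other factors,

$$z_i=\mathcal Y(\cdot,u_{-i})=(\lambda+\zeta)u_i+g_i.\tag{4}$$

Here, $\zeta\sim\mathcal N(0,1)$, each $g_i$ is standard Gaussian in $u_i^\perp$, and these variables are independent. Let $D_i=\lambda\sin\angle(h_i,z_i)$. A decomposition has deterministic *excess errors* $\epsilon_1,\dots,\epsilon_I\ge0$ if

$$D_i^2/M_i=\epsilon_i+o_P(\bar\epsilon),\qquad \bar\epsilon=\max_i\epsilon_i\ll\lambda^2/M.\tag{5}$$

We define two symmetric matrices with blocks of size $n_i\times n_j$. The matrix $E$ is block diagonal with blocks $\epsilon_i\mathbf I$. The matrix $B$ has zero diagonal blocks and independent standard Gaussian entries in the blocks above them.

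**Theorem 1 (Exact Loss).** *An equivariant decomposition that satisfies (5) has*

$$\delta=\operatorname{erf}(\Delta/4)+o(1),\qquad \Delta=\mathbb E\big\|(E-B/\lambda)_+\big\|_{\mathrm F}.$$

*Proof:* See Appendix A.

The formula has a simple interpretation. Given the whole measurement, the scaled errors of the factors are approximately Gaussian with covariance $\mathbf I+B/\lambda$. Given only the decomposition, their covariance is $\mathbf I+E$. A kernel can add variance but cannot remove it, so only the positive part of the difference contributes. The matrix $B$ couples different dimensions and has mean zero, so it does not appear in the Fisher information.

To evaluate $\Delta$, define

$$\Delta_0=\frac1\lambda\Big(\sum_{i<j}n_in_j\Big)^{1/2}.$$

The function $\|X_+\|_{\mathrm F}$ is the distance to the cone of negative semidefinite matrices. It is thus convex, subadditive, monotone and 1-Lipschitz. Since $B$ and $-B$ have the same law, $\mathbb E\|B_+\|_{\mathrm F}^2=\lambda^2\Delta_0^2$. Jensen's inequality and Gaussian concentration now give

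$$\max\{\|E\|_{\mathrm F},\Delta_0\}-o(1)\le\Delta\le\|E\|_{\mathrm F}+\Delta_0.\tag{6}$$

The term $\Delta_0$ is unavoidable, even without (5). Let $G$ be the product of the orthogonal groups of the $V_i$, acting trivially on each $V_i^\perp$.

**Theorem 2 (Fundamental Limit).** *Every decomposition that is equivariant under $G$ satisfies*

$$\delta\ge\operatorname{erf}(\Delta_0/4)-o(1).$$

*This remains true if its output is supplemented by any $G$-invariant statistics, such as all singular values of all matricizations.*

*Proof:* See Appendix A.

In particular, $\delta\to1$ for every such decomposition when $\lambda\ll K$.

### B. Comparison of the Algorithms

**Theorem 3 (Excess Errors).** *Suppose $\lambda^2\gg\sqrt{\bar M}$. Then (5) holds with the following values.*

1. *Truncated HOSVD: $\epsilon_i=\bar M/(M_i\lambda^2)$.*
2. *Recursive SVD with $I\ge3$: $\epsilon_1=\bar M/(M_1\lambda^2)$, and $\epsilon_i=0$ for $i\ge2$.*
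3. *Least squares and refined HOSVD: $\epsilon_i=\sum_{j\ne i}M_j/\lambda^2$.*

*For least squares, $\lambda^2\gg M$ suffices.*

*Proof:* See Appendix B.

**Corollary 1.** *Under the assumptions of Theorem 3, for $I\ge3$,*

$$\delta_{\mathrm{HOSVD}}=\operatorname{erf}\Bigg(\frac{1}{4\,\mathrm{SNR}}\sqrt{\sum_{i}\frac{K_i}{M_i^2}}\Bigg)+o(1),\qquad 
\delta_{\mathrm{rec}}=\operatorname{erf}\bigg(\frac{\sqrt{K_1}}{4M_1\,\mathrm{SNR}}\bigg)+o(1).$$

*For $I\ge2$, least squares and refined HOSVD have $\delta\to0$ if and only if*

$$\lambda^2\gg K^2+M\sqrt K.$$

*If $K\gg M^{2/3}$, both have $\delta=\operatorname{erf}(\Delta_0/4)+o(1)$.*

*Proof:* We use (6) along subsequences. For the first two algorithms, bounded $\|E\|_{\mathrm F}$ implies $\lambda^2\gtrsim M^{I-1}\sqrt K\gg K^2$. Then $\Delta_0\to0$ and $\Delta=\|E\|_{\mathrm F}+o(1)$. If $\|E\|_{\mathrm F}\to\infty$, both sides of each formula tend to one.

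For the other two algorithms, $\|E\|_{\mathrm F}\asymp M\sqrt K/\lambda^2$ and $\Delta_0\asymp K/\lambda$, which gives the threshold. When $K\gg M^{2/3}$, bounded $\Delta_0$ forces $\|E\|_{\mathrm F}\to0$. ∎

Theorem 2 is therefore sharp for every $K$. Its bound is attained by projecting $\mathcal Y$ onto $V_1\otimes\cdots\otimes V_I$ and then using least squares.

Corollary 1 also separates accuracy from sufficiency. Take $K_i=M_i=M$ and $I\ge3$. HOSVD is consistent for $\lambda^2\gg M^{I/2}$, and its error matches the oracle's to first order for $\lambda^2\gg M^{I-1}$. Nevertheless, its loss tends to one as long as $\lambda^2\ll M^{I-1/2}$.

Finally, [1] prefers HOSVD on the grounds that errors propagate through the recursive SVD. In our regime, that propagation is of lower order. Each contraction removes noise before the next SVD, so the recursion incurs the leading excess error once, while HOSVD incurs it $I$ times.

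### C. Extension: Retaining Interactions Between Dimensions

Let $\mathcal X$ be the projection of $\mathcal Y$ onto $V_1\otimes\cdots\otimes V_I$, and let $s\,e_1\circ\cdots\circ e_I$, with $s>0$, be its best rank-one approximation. For $S\subseteq\{1,\dots,I\}$, the *$S$-block* of $\mathcal X$ is obtained by projecting mode $i$ onto $e_i^\perp$ for $i\in S$, and onto $e_i$ otherwise.

**Proposition 1.** *Fix $q\ge1$. The statistic consisting of the $e_i$ and the blocks with $|S|\le q$ has $O(K^q)$ entries. Its deficiency tends to zero if $\lambda^2\gg K^{1+1/q}$.*

*Proof:* See Appendix C.

## IV. Application: IRS-Aided Channel Estimation

In the IRS model of [1], the three dimensions index IRS configurations, pilot slots and receive antennas. The second factor lies in a known subspace determined by the pilots. That system is complex-valued and finite, so our results offer guidance for it rather than guarantees. They suggest three changes.

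- Project onto known subspaces before decomposing.
- Prefer the recursive SVD to HOSVD, starting with the mode that minimizes $K_i/M_i^2$. For three equal dimensions, this saves $5\log_{10}3\approx2.4$ dB at equal loss.
- If HOSVD is used, add two sweeps. They cost $O(\bar M)$ operations, against $O(M\bar M)$ for full SVDs. For three unrestricted factors, they lower the lossless threshold from $\mathrm{SNR}\gg M^{-1/2}$ to $\mathrm{SNR}\gg M^{-1}$.

The results also support the approach of [1]. At any fixed SNR and for $I\ge3$, both of its decompositions become lossless as the dimensions grow.

## V. Conclusion

We determined the information lost by decomposing a Kronecker-structured measurement. The loss has two sources: the excess error of the algorithm, and a coupling between dimensions that no equivariant decomposition retains. The formulas assume real Gaussian noise, a known amplitude and dimensions of comparable size. The lower bounds also apply when the amplitude is unknown, but we have not proved matching upper bounds there. We have also not shown that Proposition 1 is sharp for $q\ge2$.

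## Appendix A: Proof of Theorems 1 and 2

Draw the $u_i$ independently and uniformly from the unit spheres of the $V_i$. The difference $\mathcal Y-\mathcal X$ is independent noise, which a kernel can append. Averaging a kernel over $G$ bounds its worst-case error by the average error of the original kernel. Hence,

$$\delta=\inf\mathrm{TV}\big(\operatorname{law}(\mathcal U,\mathcal X),\operatorname{law}(\mathcal U,\mathcal X')\big),\tag{7}$$

where $\mathcal X'$ is generated from the output of the decomposition.

Choose the signs of the $h_i$ uniformly subject to $\mathcal Y(h_1,\dots,h_I)\ge0$. Let $f_i$ be the normalization of $P_{V_i}h_i$, or a uniform unit vector of $V_i$ if this projection vanishes. Set

$$\rho_i=\lambda\sin\angle(f_i,u_i),\quad \chi_i=\|P_{V_i}g_i\|,\quad r=\sqrt K/\lambda,\quad \eta=r^2\sqrt K+rK^{1/4}+K^{-1/2}.$$

The $\chi_i^2$ are independent chi-squared variables with $n_i$ degrees of freedom. Since $\Delta_0\asymp r\sqrt K$ and $r\to0$, we have $\eta=o(1+\Delta_0)$. We pass to subsequences freely.

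### A. Preliminary Lemmas

**Lemma 1.**

(a) [15] *A standard Gaussian tensor of fixed order with sides $O(M)$ has spectral norm $O(\sqrt M)$, whp and in expectation.*

(b) [16] *If $\nu\propto e^{-V}$ on a convex set and $\nabla^2V\succeq a\mathbf I$ with $a>0$, then $\mathrm{KL}(\pi\|\nu)\le(2a)^{-1}\mathbb E_\pi\|\nabla\log(d\pi/d\nu)\|^2$.*

(c) *If $\|\Sigma_0-\mathbf I\|+\|\Sigma_1-\mathbf I\|\to0$ and $\|\Sigma_1-\Sigma_0\|_{\mathrm F}\to d<\infty$, then $\mathrm{TV}(\mathcal N(0,\Sigma_0),\mathcal N(0,\Sigma_1))\to\operatorname{erf}(d/4)$.*

For (c), diagonalize the covariances simultaneously. By the central limit theorem, the log-likelihood ratio converges to $\mathcal N(\mp d^2/4,d^2/2)$ under the two laws, which gives the claim.

We also use an elementary identity. Suppose unit vectors $u$ and $f$ make angles $\phi$ and $\psi$ with a common axis. Let $\tau$ be the inner product of their normalized components orthogonal to that axis. Then

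$$\sin^2\angle(u,f)=(1-\tau^2)\sin^2\phi+(\cos\phi\sin\psi-\tau\sin\phi\cos\psi)^2.\tag{8}$$

**Lemma 2.** *Every decomposition satisfies $\rho_i\ge\chi_i-O_P(\eta)$. Under the assumptions of Theorem 1, if $\Delta_0$ is bounded, then*

$$\rho_i^2=\chi_i^2+n_i\epsilon_i+o_P(K\bar\epsilon+\sqrt K).\tag{9}$$

*Proof:* Apply (8) to $u_i$ and $f_i$ with axis $z=P_{V_i}z_i$. By (4), $\lambda\sin\phi=\chi_i+O_P(\eta)$. Given $\mathcal Y$ and $u_{-i}$, the density of $u_i$ is proportional to $\exp(\lambda z^{\mathsf T}u_i)$, which is symmetric about $z$. Thus $\tau=O_P(K^{-1/2})$, and

$$\rho_i^2=(\chi_i+O_P(\eta))^2+(\lambda\cos\phi\sin\psi+O_P(1))^2.$$

This proves the first claim. For (9), it suffices to show that $\lambda^2\sin^2\psi=(n_i/M_i)D_i^2(1+o_P(1))$.

Write $h_i\propto z_i+x$ with $x\perp z_i$. By (5), $\|x\|=D_i(1+o_P(1))=o_P(\lambda)$, so

$$\lambda\sin\psi=\|P_z^\perp P_{V_i}x\|(1+o_P(1)).$$

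Split $x=\beta u_i+x_\perp$ with $x_\perp\perp u_i$. Since $\angle(z_i,u_i)\to0$, we have $\beta=o_P(\|x\|)$. The contribution of $\beta u_i$ is $|\beta|\sin\phi=o_P(\|x\|\sqrt{K/M})$.

By equivariance, the direction of $x_\perp$ is uniform in $u_i^\perp$. Hence $\|P_{V_i}x_\perp\|^2=(n_i/M_i)\|x\|^2(1+o_P(1))$. Applying $P_z^\perp$ changes this by a factor $1+o_P(1)$, because $\phi\to0$. ∎

We now use coordinates around the least-squares factors $e_i$ of $\mathcal X$. For $v\in T=\bigoplus_i(V_i\cap e_i^\perp)$, put

$$u_i(v)=\alpha_ie_i+v_i/\lambda,\qquad \alpha_i=(1-\|v_i\|^2/\lambda^2)^{1/2}.$$

We identify $v$ with the tensor $u_1(v)\circ\cdots\circ u_I(v)$. Let $\Omega=\{v:\max_i\|v_i\|\le C_0\sqrt K\}$ for a large constant $C_0$. Let $A$ be the symmetric operator on $T$ with zero diagonal blocks and

$$A_{ij}=\lambda^{-1}P_{e_i}^\perp\,\mathcal X(\cdot,\cdot,e_{-ij})\,P_{e_j}^\perp.$$

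We regard $E$ as an operator on $T$, and extend operators by zero to $\bigoplus_iV_i$.

**Lemma 3.**

(a) *Whp, $\|A\|=O(r)$ and $\|A-B/\lambda\|_{\mathrm F}=O(\eta)$, where $B$ is realized on $\bigoplus_i(V_i\cap u_i^\perp)$.*

(b) *Whp, the posterior of $\mathcal U$ given $\mathcal X$ assigns mass $1-o(1)$ to $\Omega$. Conditioned on $\Omega$, its KL divergence from $\mathcal N(0,(\mathbf I-A)^{-1})$ is $O(\eta^2)+o(1)$.*

(c) *Let $\mathsf V_f$ be the law on the product of spheres with density proportional to $\exp\big(\sum_i\lambda^2f_i^{\mathsf T}u_i/(1+\epsilon_i)\big)$. Suppose $\Delta$ is bounded and $f_i=u_i(m)$ with $\max_i\|m_i\|\le\sqrt K$. Then, in the coordinates $v$, the law $\mathsf V_f$ is within $o(1)$ of $\mathcal N(m,\mathbf I+E)$ in TV, uniformly in $m$.*

*Proof:* Let $\mathcal Z_V$ be the noise in $\mathcal X$, and let $\mathcal R=s\,e_1\circ\cdots\circ e_I-\lambda\mathcal U$. This tensor is a combination of at most $2^I$ orthonormal rank-one tensors. Optimality therefore gives

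$$\|\mathcal R\|_{\mathrm F}^2\le2\langle\mathcal Z_V,\mathcal R\rangle\le2^{1+I/2}\|\mathcal Z_V\|\,\|\mathcal R\|_{\mathrm F}.\tag{10}$$

So $\|\mathcal R\|_{\mathrm F}=O(\sqrt K)$ whp, and $\|u_i-e_i\|=O(r)$ for a suitable choice of signs.

(a) Replacing each $e_i$ by $u_i$ changes $\lambda A_{ij}$ by $O(\lambda r^2)$ in spectral norm. The resulting blocks $P_{u_i}^\perp\mathcal Z_V(\cdot,\cdot,u_{-ij})P_{u_j}^\perp$, $i<j$, are independent and standard Gaussian.

(b) The true signal lies in $\Omega$ whp, so Markov's inequality gives the claim on posterior mass. Let $\mathcal W=\mathcal X-s\,e_1\circ\cdots\circ e_I$. Whp, $\|\mathcal W\|=O(\sqrt K)$. Also, $s=\mathcal X(e_1,\dots,e_I)=\lambda+\zeta+O(\lambda r^2)$, so $\sqrt K\,|s/\lambda-1|=O(\eta)$ whp.

Optimality gives $\mathcal W(\cdot,e_{-i})=0$. Up to a constant, the log-posterior density on $\Omega$ is thus

$$\ell(v)=\lambda s\prod_i\alpha_i+\sum_{|S|\ge2}\lambda^{1-|S|}\,\mathcal W(v_S,e_{S^c})\prod_{i\notin S}\alpha_i-\sum_i\log\alpha_i.\tag{11}$$

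On $\Omega$, we have $\alpha_i=1-O(r^2)$ and $\nabla\alpha_i=-v_i/(\lambda^2\alpha_i)$. The first term has gradient $-v+O(\eta)$. The terms with $|S|=2$ have total gradient $Av+O(r^3\sqrt K)$. The remaining terms have gradient $O(r^2\sqrt K)$. Hence,

$$\nabla\ell=-(\mathbf I-A)v+O(\eta).$$

Apply Lemma 1(b) to the Gaussian conditioned on $\Omega$, and note that this Gaussian gives $\Omega$ mass $1-o(1)$.

(c) By (6), $\eta\to0$ and $\bar\epsilon\to0$. Under $\mathsf V_f$, the variable $\lambda^2\|u_i-f_i\|^2/(1+\epsilon_i)$ has a chi-squared density with $n_i$ degrees of freedom multiplied by a nonincreasing function. So $\Omega$ has mass $1-o(1)$. On $\Omega$, the gradient of the log-density is $(\mathbf I+E)^{-1}(m-v)+O(r^2\sqrt K)$. Lemma 1(b) and Pinsker's inequality finish the proof. ∎

The map $X\mapsto X_+$ is 1-Lipschitz in Frobenius norm. Moving $E$ from $T$ to the space of $B$ changes it by $O(\bar\epsilon r)$ in that norm. When $\Delta$ is bounded, Lemma 3(a) and Gaussian concentration therefore give

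$$\|(E-A)_+\|_{\mathrm F}=\Delta+o_P(1).\tag{12}$$

For the same reason, the trace of the $i$th diagonal block of $(E-A)_+$, divided by $\sqrt{n_i}$, is within $o_P(1)$ of a deterministic number. Without any boundedness assumption, $\|(-A)_+\|_{\mathrm F}=\Delta_0+O_P(\eta)$.

### B. Upper Bound

We may assume $\Delta\to d<\infty$ and $\epsilon_i\sqrt{n_i}\to c_i<\infty$. By (9), the variables

$$X_i=(\rho_i^2-n_i)/\sqrt{n_i}$$

converge jointly in law to independent $\mathcal N(c_i,2)$ variables.

*Step 1: Smoothing.* Fix $\gamma>0$, and draw independent $U_i$ uniformly from $[\gamma,2\gamma]$. Rotate $f_i$ within $V_i$, in a uniformly random direction, through the acute angle $\psi_i$ with $\lambda^2\sin^2\psi_i=U_i\sqrt{n_i}$. Call the result $f_i'$, and define $X_i'$ from it as above.

By (8) with axis $f_i$, we have $X_i'=X_i+U_i+R_i(U_i)$. The random function $R_i$ is independent of the $U_j$. Both it and its derivative tend to zero in probability, uniformly on $[\gamma,2\gamma]$. A change of variables shows that the laws of $X'$ and $X+U$ differ by $o(1)$ in TV.

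Convolution with a fixed density turns weak convergence into TV convergence. So the law of $X'$ is within $O(\gamma)+o(1)$ of $\bigotimes_i\mathcal N(c_i,2)$. The corresponding variables under $\mathsf V_{f'}$ converge to this law in TV, by Lemma 3(c) with $m=0$ and the local limit theorem for chi-squared variables.

Let $\mathcal F'=f_1'\circ\cdots\circ f_I'$. By (5) and $\|\mathcal Z\|=o_P(\lambda)$, we have $\langle\mathcal U,\mathcal F'\rangle>0$ whp. The same holds under $\mathsf V_{f'}$. On this event, a law that is invariant under rotations fixing the $f_i'$ is determined by the law of $X'$. Consequently,

$$\mathrm{TV}\big(\operatorname{law}(\mathcal U\mid\mathcal F'),\mathsf V_{f'}\big)=O(\gamma)+o(1).\tag{13}$$

*Step 2: The kernel.* Construct an auxiliary triple as follows.

1. Draw $\mathcal X'$ from the marginal law of $\mathcal X$, and compute its $e_i$ and $A$.
2. Draw $m\sim\mathcal N(0,(A-E)_+)$, resetting it to zero if some $\|m_i\|>\sqrt K$. Put $\mathcal F''=u_1(m)\circ\cdots\circ u_I(m)$.
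3. Draw a signal from $\operatorname{law}(\mathcal U\mid\mathcal F'=\mathcal F'')$.

The construction commutes with $G$, so $\mathcal F''$ is uniform, as is $\mathcal F'$. The signal and $\mathcal F''$ therefore have the same joint law as $(\mathcal U,\mathcal F')$. Moreover, the signal and $\mathcal X'$ are independent given $\mathcal F''$. Hence, the kernel $\operatorname{law}(\mathcal X'\mid\mathcal F'')$, applied to $\mathcal F'$, reproduces the auxiliary law.

*Step 3: Its error.* The two laws in (7) now have the same tensor marginal, so we compare their posteriors. The reset has vanishing probability because $\operatorname{tr}(A-E)_+=O(\sqrt K)$ whp. By (13) and Lemma 3(c), the auxiliary posterior is within $O(\gamma)+o(1)$ of the centered Gaussian with covariance

$$\mathbf I+E+(A-E)_+=\mathbf I+A+(E-A)_+.$$

By Lemma 3(b), the true posterior is within $o(1)$ of $\mathcal N(0,(\mathbf I-A)^{-1})$. Also, $\|(\mathbf I-A)^{-1}-\mathbf I-A\|_{\mathrm F}=O(r^2\sqrt K)=o(1)$. Lemma 1(c) and (12) give

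$$\limsup\delta\le\operatorname{erf}(d/4)+O(\gamma).$$

Letting $\gamma\to0$ proves the upper bound.

### C. Lower Bounds

Fix any kernel. We test between the two laws in (7). From the tensor under test, we compute $e_i$, $A$ and a matrix $W\succeq0$ on $T$, specified below, with

$$\|W\|_{\mathrm F}=1,\qquad \|W\|=O(K^{-1/2}).$$

Put $a_i=\operatorname{tr}W_{ii}/\sqrt{n_i}$, so that $\sum_ia_i^2\le1$. The test accepts when three conditions hold:

- The tensor is *typical*: $W$ obeys these bounds and, where the $a_i$ concentrate, they lie within a slowly vanishing tolerance of their limits.
- The signal has coordinates $v\in\Omega$.
- The statistic $F=v^{\mathsf T}Wv-\operatorname{tr}W$ is at most a threshold $t$.

In each case below, the first two conditions hold whp for the true pair.

**Lemma 4.** *Let $\tilde\rho_i\le\rho_i$ be $G$-invariant random variables with $\tilde\rho_i/\sqrt{n_i}\to1$ in probability. Put $\tilde X_i=(\tilde\rho_i^2-n_i)/\sqrt{n_i}$. For the pair $(\mathcal U,\mathcal X')$, whenever the first two conditions hold,*

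$$F\ge\sum_ia_i\tilde X_i+\Xi-o_P(1).$$

*Conditionally on $\mathcal X'$ and $\tilde X$, the variable $\Xi$ is asymptotically $\mathcal N(0,2-2\sum_ia_i^2)$.*

*Proof:* Condition on the output of the decomposition with its signs, on any invariant side statistics, on $\mathcal X'$, and on all $f_i^{\mathsf T}u_i$ and $\tilde\rho_i$. By invariance,

$$\lambda u_i=\lambda(f_i^{\mathsf T}u_i)f_i+\rho_i\omega_i,$$

where the $\omega_i$ are independent uniform unit vectors in $V_i\cap f_i^\perp$. We can write

$$\rho_i\omega_i=(\rho_i^2-\tilde\rho_i^2)^{1/2}\omega_i'+\tilde\rho_i\omega_i''$$

for a uniform orthonormal pair $(\omega_i',\omega_i'')$. Condition also on the $\omega_i'$. Then $\lambda u_i=b_i+y_i$, where $b_i$ is fixed and $y_i=\tilde\rho_ix_i/\|x_i\|$. Here, the $x_i$ are independent standard Gaussian vectors in $H_i=V_i\cap\{f_i,\omega_i'\}^\perp$.

Since $\|y_i\|=o_P(\lambda)$, the signs that align the $u_i$ with the $e_i$ on $\Omega$ are determined by the $b_i$. Absorbing them does not change the law of $y$. Thus,

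$$v^{\mathsf T}Wv=(b+y)^{\mathsf T}W(b+y)\ge y^{\mathsf T}Wy-\frac{(y^{\mathsf T}Wb)^2}{b^{\mathsf T}Wb}.$$

The last term, taken as zero if $Wb=0$, has conditional mean $O_P(\|W\|)=o_P(1)$.

Compress $W$ to $\bigoplus_iH_i$. This changes its block traces and Frobenius norm by $O(\|W\|)$. Split the result into a block-scalar matrix and a matrix $W^0$ with traceless diagonal blocks. The first part contributes

$$\operatorname{tr}W+\sum_ia_i\tilde X_i+o_P(1)$$

to $y^{\mathsf T}Wy$. Each $x_i^{\mathsf T}W^0_{ij}x_j$ is $O_P(1)$ and $\tilde\rho_i/\|x_i\|\to1$. So the second part contributes $\Xi+o_P(1)$, with $\Xi=x^{\mathsf T}W^0x$. Finally, $\|W^0\|\to0$ and $\|W^0\|_{\mathrm F}^2=1-\sum_ia_i^2+o(1)$, and the central limit theorem applies. ∎

*Case 1: $\Delta\to d\in(0,\infty)$.* Take $W=(E-A)_+/\|(E-A)_+\|_{\mathrm F}$. By the remark after (12), we may assume that the $a_i$ converge. Let $\mu=\lim\sum_ia_ic_i=\lim\operatorname{tr}WE$.

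Since $\operatorname{tr}W(A-E)\to-d$, Lemma 3(b) shows that $F$ converges to $\mathcal N(\mu-d,2)$ for the true pair. For the simulated pair, Lemma 4 with $\tilde\rho_i=\rho_i$ bounds $F$ below by a variable converging to $\mathcal N(\mu,2)$. With $t=\mu-d/2$, the acceptance probabilities differ by at least $\operatorname{erf}(d/4)-o(1)$.

For Theorem 2 with $\Delta_0\to d\in(0,\infty)$, repeat this argument with $E=0$ and $\tilde\rho_i=\min\{\rho_i,\chi_i\}$. Lemma 2 gives $\tilde\rho_i=\chi_i+o_P(1)$, which is all that the argument needs.

*Case 2: $\Delta_0\to\infty$, for either theorem.* Take $W=(-A)_+/\|(-A)_+\|_{\mathrm F}$ and $t=-\Delta_0/2$. Under $\mathcal N(0,(\mathbf I-A)^{-1})$, the mean of $F$ is $-\Delta_0(1+o(1))$. Bernstein's inequality for weighted chi-squared sums bounds the probability of $F>t$ by $\exp(-c\Delta_0^2)$ for some $c>0$.

For any event $\mathcal A$, we have $\pi(\mathcal A)\le(\mathrm{KL}(\pi\|\nu)+\log2)/\log(1/\nu(\mathcal A))$. Since $\eta=o(\Delta_0)$, Lemma 3(b) shows that the true pair is accepted whp. For the simulated pair, take $\tilde\rho_i=\min\{\rho_i,\chi_i\}$. Then $\tilde X_i=O_P(1+\eta)$, and Lemma 4 gives $F\ge-o_P(\Delta_0)$. Hence $\delta\to1$.

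*Case 3: $\Delta_0$ is bounded and $\|E\|_{\mathrm F}\to\infty$.* Fix $i$ with $\epsilon_i=\bar\epsilon$. By (9), $X_i\to\infty$ in probability. Let $W$ equal $\mathbf I/\sqrt{n_i}$ on block $i$ and zero elsewhere. Then $F=O_P(1)$ for the true pair.

For a constant $L$, take $\tilde\rho_j^2=\min\{\rho_j^2,n_j+L\sqrt{n_j}\}$. Lemma 4 gives $F\ge L-o_P(1)$ for the simulated pair. Setting $t=L/2$ and letting $L\to\infty$ gives $\delta\to1$.

The lower bounds are trivial when their arguments tend to zero. By (6), all remaining cases have been covered. ∎

## Appendix B: Proof of Theorem 3

*Truncated HOSVD.* Let $N=\bar M/M_i$. Then $Y_{(i)}Y_{(i)}^{\mathsf T}=z_iz_i^{\mathsf T}+HH^{\mathsf T}$, where $H$ is an $M_i\times(N-1)$ standard Gaussian matrix independent of $z_i$. The matrix $S=HH^{\mathsf T}-(N-1)\mathbf I$ has norm $O_P(\sqrt{\bar M})=o_P(\lambda^2)$.

Put $\bar z=z_i/\|z_i\|$ and write $h_i\propto\bar z+w$ with $w\perp\bar z$. The eigenvector equation gives

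$$w=(\sigma\mathbf I-P_{\bar z}^\perp SP_{\bar z}^\perp)^{-1}P_{\bar z}^\perp HH^{\mathsf T}\bar z,\qquad \sigma=\lambda^2(1+o_P(1)).$$

The Gaussian arrays $P_{\bar z}^\perp H$ and $H^{\mathsf T}\bar z$ are independent, so their product has norm $\sqrt{\bar M}(1+o_P(1))$. Therefore, $D_i^2=(\bar M/\lambda^2)(1+o_P(1))$.

*Recursive SVD.* The first factor is that of HOSVD. We show by induction that $D_i=o_P(\sqrt{\bar M}/\lambda)$ for $i\ge2$.

Let $Y'$ be the $M_i\times N'$ matrix used at step $i$, where $N'=\prod_{j>i}M_j$, and let $Z'$ be its noise part. To handle the dependence of $Z'$ on earlier factors, we use the matrix deviation inequality [17, Theorem 9.1.1]. For a standard Gaussian matrix $H$ with $N'$ rows, a standard Gaussian vector $g$, and a set $\mathcal S$ of unit vectors, it states that

$$\mathbb E\sup_{x\in\mathcal S}\big|\|Hx\|-\sqrt{N'}\big|\le C\,\mathbb E\sup_{x\in\mathcal S}|g^{\mathsf T}x|.$$

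Take $\mathcal S$ to be the unit Kronecker products in the first $i$ modes. Lemma 1(a) then gives $\|Z'Z'^{\mathsf T}-N'\mathbf I\|=O_P(\sqrt{MN'}+M)$.

With $z'=\mathcal Y(h_1,\dots,h_{i-1},\cdot,u_{i+1},\dots,u_I)$, it follows that

$$Y'Y'^{\mathsf T}=z'z'^{\mathsf T}+N'\mathbf I+O_P(\sqrt{MN'}+M).$$

By induction, $\sin\angle(h_j,u_j)=O_P(\sqrt M/\lambda+\sqrt{\bar M}/\lambda^2)$ for $j<i$. Hence,

$$z'=\alpha z_i+O_P\big(M/\lambda+\sqrt{M\bar M}/\lambda^2\big),\qquad |\alpha|\to1.$$

The eigenvector equation and the triangle inequality for angles now give

$$D_i=O_P\Big(\frac{\sqrt{MN'}+M}{\lambda}+\frac{\sqrt{M\bar M}}{\lambda^2}\Big)=o_P\big(\sqrt{\bar M}/\lambda\big).$$

The last step uses $MN'\lesssim\bar M/M$, $I\ge3$ and $\lambda^2\gg M$.

*Sweeps and least squares.* Suppose $h_j\propto u_j+w_j$ with $w_j\perp u_j$ and $\bar w=\max_j\|w_j\|=o_P(1)$. A sweep produces a vector proportional to $z_i+x_i$, where

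$$x_i=\sum_{j\ne i}\mathcal Z(\cdot,w_j,u_{-ij})+O_P(\sqrt M\,\bar w^2).$$

In the first sweep, $x_i=o_P(\sqrt M)$, so the new errors are $w_i=g_i/\lambda+o_P(\sqrt M/\lambda)$. In the second sweep, $\|x_i\|=O_P(M/\lambda)$ and

$$P_{u_i}^\perp x_i=\frac1\lambda\sum_{j\ne i}Z_{ij}g_j+o_P(M/\lambda),\qquad Z_{ij}=P_{u_i}^\perp\mathcal Z(\cdot,\cdot,u_{-ij})P_{u_j}^\perp.$$

For fixed $i$, the matrices $Z_{ij}$ are standard Gaussian, independent of each other and of the $g_j$. Since $D_i=\|P_{u_i}^\perp x_i\|+o_P(M/\lambda)$, we obtain

$$D_i^2=\frac{M_i\sum_{j\ne i}M_j}{\lambda^2}(1+o_P(1)).$$

HOSVD supplies the required starting point when $\lambda^2\gg\sqrt{\bar M}$. The least-squares factors are a fixed point of the sweep. They are consistent whenever $\lambda^2\gg M$, by (10) applied to $\mathcal Y$. ∎

## Appendix C: Proof of Proposition 1

Let $\ell_q$ be (11) without the terms with $|S|>q$. It is a function of the retained statistic. Whp, uniformly on $\Omega$,

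$$\nabla^2\ell_q=-\mathbf I+o(1),\qquad \|\nabla(\ell-\ell_q)\|=O(r^q\sqrt K).$$

By Lemma 1(b), the posterior conditioned on $\Omega$ has KL divergence $O(K^{q+1}/\lambda^{2q})=o(1)$ from the law proportional to $e^{\ell_q}$ on $\Omega$. By convexity, the posterior given only the retained statistic is also close to this law in expected TV. The two posteriors are therefore close to each other. Resampling $\mathcal X$ from its conditional law given the statistic makes the distance in (7) tend to zero. ∎

## References

[1] Y. He and G. Joseph, "Efficient off-grid Bayesian parameter estimation for Kronecker-structured signals," arXiv:2412.00310, 2024.

[2] A. Zhang and D. Xia, "Tensor SVD: Statistical and computational limits," *IEEE Trans. Inf. Theory*, 2018.

[3] G. Ben Arous, D. Z. Huang, and J. Huang, "Long random matrices and tensor unfolding," *Ann. Appl. Probab.*, 2023.

[4] M. Feldman and D. Donoho, "Sharp recovery thresholds of tensor PCA spectral algorithms," *NeurIPS*, 2023.

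[5] H. Lebeau, F. Chatelain, and R. Couillet, "A random matrix approach to low-multilinear-rank tensor approximation," *J. Mach. Learn. Res.*, 2025.

[6] D. Xia, A. R. Zhang, and Y. Zhou, "Inference for low-rank tensors—no need to debias," *Ann. Statist.*, 2022.

[7] E. Richard and A. Montanari, "A statistical model for tensor PCA," *NeurIPS*, 2014.

[8] N. Vannieuwenhoven, R. Vandebril, and K. Meerbergen, "A new truncation strategy for the higher-order singular value decomposition," *SIAM J. Sci. Comput.*, 2012.

[9] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Ann. Statist.*, 2018.

[10] G. Bresler and A. Harbuzova, "Computational equivalence of spiked covariance and spiked Wigner models via Gram-Schmidt perturbation," arXiv:2503.02802, 2025; "Average-case reductions for $k$-XOR and tensor PCA," arXiv:2601.19016, 2026.

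[11] L. Le Cam, "Sufficiency and approximate sufficiency," *Ann. Math. Statist.*, 1964.

[12] E. Torgersen, *Comparison of Statistical Experiments*. Cambridge Univ. Press, 1991.

[13] B. Efron, "Defining the curvature of a statistical problem (with applications to second order efficiency)," *Ann. Statist.*, 1975.

[14] M. J. Kasprzak, R. Giordano, and T. Broderick, "How good is your Laplace approximation of the Bayesian posterior?" arXiv:2209.14992, 2022.

[15] R. Tomioka and T. Suzuki, "Spectral norm of random tensors," arXiv:1407.1870, 2014.

[16] S. G. Bobkov and M. Ledoux, "From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities," *Geom. Funct. Anal.*, 2000.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
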